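# THE WORST CASE FOR NONLINEAR LEAST SQUARES UNDER SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollard and Radchenko bounded the probability that a nonlinear least-squares estimator falls in a given set of wrong parameters, assuming Lipschitz regression functions and errors with bounded variances. This paper finds the best bound that those assumptions allow, up to universal constants, for every pseudometric on the set. The tool is a two-sided maximal inequality in which the coarse links of a chain are added in squares. Applications in finite dimensions include a necessary and sufficient condition for consistency under arbitrary polynomial growth of the Lipschitz constants, and a central limit theorem with the best possible growth exponent.

*Key words and phrases.* Nonlinear least squares, heavy tails, chaining, consistency, central limit theorem.

## 1. INTRODUCTION

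Suppose that a vector $y\in\mathbb R^n$ is generated as
$$y_i=f_i(\theta_0)+u_i,\qquad i=1,\dots,n. \tag{1}$$
The $f_i$ are deterministic functions on an arbitrary set $\Theta$. The errors are independent, with zero means and variances at most $\sigma^2$. Functions and error laws may change with $n$. A least-squares estimator (LSE) is any minimizer $\widehat\theta_n$ of the Euclidean distance $|y-f(\theta)|$. Put $g(\theta)=f(\theta)-f(\theta_0)$ and $\kappa(\theta)=|g(\theta)|$, and write $\mathbb P$ for both probability and expectation.

Consistency is proved by excluding sets $S$ of wrong parameter values. The customary assumptions involve a pseudometric $d$ on $S$ and positive constants $L,B,R$ such that, for all $\theta,\theta'\in S$,
$$\begin{gathered}|g_i(\theta)-g_i(\theta')|\le L_i\,d(\theta,\theta'),\qquad |g_i(\theta)|\le b_i,\qquad \kappa(\theta)\ge R,\\ \textstyle\sum_iL_i^2\le L^2,\qquad \sum_ib_i^2\le B^2.\end{gathered}\tag{2}$$

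Jennrich (1969) treated models in which $\kappa^2$ grows like $n$. Wu (1981) allowed other rates. For a single sequence of observations, with $S$ bounded in $\mathbb R^p$ and $b_i=L_i$, he showed that the LSE eventually avoids $S$ if $R\to\infty$ and $L^2=O(R^\alpha)$ for some $\alpha<4$. Lai (1994) and Skouras (2000) gave versions for martingale errors.

Pollard and Radchenko (2006, Theorem 3) obtained a finite-sample bound for general $d$. Let $N(\delta)=N(\delta,S,d)$ be the least number of closed balls of radius $\delta$, centered in $S$, that cover $S$.

**Theorem 1** (Pollard and Radchenko). *Under (2), for every $\delta>0$ and a universal constant $C$,*
$$\mathbb P\{\widehat\theta_n\in S\}\le \frac{C\sigma^2J^2}{R^4},\qquad J:=B\sqrt{1+\log N(\delta)}+L\int_0^\delta\sqrt{1+\log N(z)}\,dz .$$

Later work on heavy-tailed least squares has mostly followed the nonparametric formulation of Van de Geer (1990). Han and Wellner (2018, 2019) and Kuchibhotla and Patra (2022) derived rates from entropy and envelope conditions, with lower bounds for specially constructed classes.

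Related maximal inequalities take advantage of small pointwise variances. Van der Vaart and Wellner (2011) proved such bounds under uniform entropy conditions. For finite index sets, Basu and Kuchibhotla (2025, Proposition 4.2) gained a logarithm like the one in our Corollary 1, leaving lower bounds for unbounded variables open. The two-sided theorems in Talagrand (2021) concern a process with a specified law. We ask instead exactly how much (2) implies on a given space $(S,d)$, when both the functions and the errors are free.

Since $|y-f(\theta)|^2-|u|^2=\kappa(\theta)^2-2u'g(\theta)$, the relevant quantities are
$$h(\theta):=\frac{g(\theta)}{\kappa(\theta)^2},\qquad W:=\sup_{\theta\in S}u'h(\theta),\qquad \beta^2:=\sum_i\sup_{\theta\in S}h_i(\theta)^2. \tag{3}$$
If $\widehat\theta_n\in S$ then $W\ge1/2$. If $W>1/2$ then some point of $S$ fits strictly better than $\theta_0$, so every LSE over $S\cup\{\theta_0\}$ lies in $S$. Let $\Pi(f)$ be the supremum of $\mathbb P\{W\ge1/2\}$ over the permitted error laws. Let $\Pi^*$ be the supremum of $\Pi(f)$ over all $n$ and all models satisfying (2). All our lower bounds are proved for the smaller event $\{W>1/2\}$.

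Our main result, Theorem 3, identifies two geometric quantities $V$ and $\Gamma$, depending only on $(S,d,L,B,R)$, such that for $B\ge2R$,
$$\Pi^*\asymp\frac{\sigma^2V^2}{R^4}\quad\text{if }\sigma\Gamma\le cR^2,\qquad\qquad \Pi^*\asymp1\quad\text{if }\sigma\Gamma\ge CR^2. \tag{4}$$
All constants are universal, and nothing is assumed about $(S,d)$. We always have $V\le3\Gamma\le CJ$, so Theorem 1 is a consequence. The ratio $J/\Gamma$ can grow like a power of $L/R$, even when $S$ is an interval.

Section 2 proves the maximal inequality behind (4). Section 3 deduces Theorem 3 and an extension of the central limit theorem of Pollard and Radchenko. Section 4 returns to Wu's growth condition. We consider convergence in probability only.

## 2. MAXIMAL INEQUALITIES

In this section $\sigma=1$, the space $(T,d)$ is an arbitrary nonempty pseudometric space, and $r>0$. The letters $c,C$ denote positive universal constants that may change from line to line. **The index $k$ always runs over $1,2,4,8,\dots$.**

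**Definition 1.** An *$r$-system* is a map $g=(g_1,\dots,g_n)$, defined on a nonempty subset $T_0$ of $T$, for which
$$|g_i(s)-g_i(t)|\le L_i\,d(s,t),\qquad \textstyle\sum_iL_i^2\le1,\qquad |g(t)|\le r. \tag{5}$$
Its process is $X(t)=u'g(t)$, and its *envelope norm* is $(\sum_i\sup_tg_i(t)^2)^{1/2}$. Put
$$V(T,d,r):=\inf_{\delta>0}\Big(\delta+r\sqrt{N(\delta)}\Big). \tag{6}$$

**Definition 2.** For $x\ge r$ put
$$K=x^2/r^2,\qquad \delta_k=x/\sqrt k,\qquad N_k=(2+K/k)^k.$$
Call $x$ *admissible* if $N(\delta_k)\le N_k$ for every $k$. For a finitely supported probability $\nu$ on $T$, let
$$\varepsilon_k=\varepsilon_k(\nu):=\inf\Big\{\int d(t,A)\,\nu(dt):\ A\subset T,\ \#A\le N_k\Big\}.$$
Define
$$Q(x)=\sup_\nu\Big(\sum_{k\le K}k\,\varepsilon_k^2\Big)^{1/2},\qquad G(x)=\sup_\nu\sum_{k>K}\sqrt k\,\varepsilon_k,$$
and let $\Gamma(T,d,r)$ be the infimum of $x+Q(x)+G(x)$ over admissible $x$, with $\inf\emptyset=\infty$.

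> **Remark.** The term $G$ is a chaining sum of the Gaussian kind. The coarse scales, where $\delta_k\ge r$, receive larger nets and are added in squares. Averaging over the law of a maximizer goes back to Fernique (see Talagrand 2021). Liu (2025) gives a rate-distortion version of that idea.

Let $M$ be the supremum of $\mathbb P\max_{T_0}|X|$ over $r$-systems with finite $T_0$ and over identically distributed symmetric errors of variance one.

**Theorem 2.** *With $\Gamma=\Gamma(T,d,r)$:*

(i) *$\mathbb P\sup_{T_0}|X|\le C\Gamma$ for every $r$-system and all independent centered errors with variances at most one;*

(ii) *$M\ge c\Gamma$.*

We begin with some elementary facts. Any number larger than an admissible one is admissible. Direct calculation gives
$$\max(3,2^k)\le N_k\le N_{2k}\le N_k^2\le N_{4k}. \tag{7}$$
If $x$ is admissible then $\varepsilon_k\le\delta_k$. If also $\nu$ is carried by a finite set $T_0$, there are sets $A_k\subset T_0$ with
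$$\#A_k\le2N_k,\qquad \max_{t\in T_0}d(t,A_k)\le2\delta_k,\qquad \int d(t,A_k)\,\nu(dt)\le2\varepsilon_k. \tag{8}$$
To obtain them, combine a $\delta_k$-net with a nearly optimal set for $\varepsilon_k$, and move each point to a nearest point of $T_0$. Distances at most double. Only finitely many sets can result, so one of them satisfies (8). Let $\pi_kt$ be a point of $A_k$ nearest to $t$. Once $N_k\ge\#T_0$, take $A_k=T_0$ and $\pi_kt=t$.

Finally, suppose $\psi\ge0$ and $0\le z_k\le\delta\le\infty$, with $\psi(z)>k$ whenever $0<z<z_k$. Summing a geometric series gives
$$\sum_kkz_k^2=\int_0^\delta2z\sum_kk\,\mathbf 1\{z<z_k\}\,dz\le4\int_0^\delta z\psi(z)\,dz. \tag{9}$$

*Proof of Theorem 2(i).* We truncate separately at each link of the chain, as in Ossiander (1987), with truncation levels determined by the error laws.

Because $g(T_0)$ is separable, we may assume that $T_0$ is finite. At the cost of a factor 2 we may assume that the errors are symmetric (van der Vaart and Wellner 1996, Lemma 2.3.1). Fix an admissible $x$. Let $\tau$ maximize $|X|$, let $\nu$ be its law, and choose the nonrandom sets (8).

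Put $\xi_i=L_i|u_i|$, and let $s_k$ be the smallest $s\ge0$ for which $\sum_i\mathbb P\{\xi_i>s\}\le k$. Since $\sum_i\mathbb P\xi_i^2\le1$, inequality (9) gives
$$\sum_kks_k^2\le2.$$
With $s_{1/2}=\infty$, define
$$Y_k(a,b)=\sum_iu_i\mathbf 1\{\xi_i\le s_k\}\big(g_i(b)-g_i(a)\big),\qquad Z_k=\sum_i\xi_i\mathbf 1\{s_k<\xi_i\le s_{k/2}\}.$$
Expand $g_i(\tau)$ along the chain $\pi_1\tau,\pi_2\tau,\pi_4\tau,\dots$. When $s_k<\xi_i\le s_{k/2}$, the links from $\pi_k\tau$ onward sum to $g_i(\tau)-g_i(\pi_k\tau)$. Hence
$$|X(\tau)|\le|X(\pi_1\tau)|+\sum_kZ_k\,d(\tau,A_k)+\sum_k|Y_k(\pi_k\tau,\pi_{2k}\tau)|. \tag{10}$$
The first term has expectation at most $r\sqrt{2N_1}\le\sqrt6\,x$.

For the second term, let $v_k^2=\sum_i\mathbb P\xi_i^2\mathbf 1\{s_k<\xi_i\le s_{k/2}\}$, so that $\sum_kv_k^2\le1$. Cauchy–Schwarz gives $\mathbb PZ_k\le\sqrt k\,v_k$, and independence gives $\operatorname{var}Z_k\le v_k^2$. Split $Z_k$ into its mean and its centered part, and use (8):
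$$\sum_k\mathbb P\,Z_k\,d(\tau,A_k)\le2\sum_kv_k\big(\sqrt k\,\varepsilon_k+\delta_k\big)\le C\big(Q(x)+G(x)+x\big).$$

For the third term, define
$$\begin{aligned}m_k(a,b)&=s_k\,d(a,b)+\sqrt{r\delta_k/k},&\lambda_k&=1+\log(\delta_k/r)&&\text{if }k\le K,\\ m_k(a,b)&=\sqrt{2/k}\;d(a,b),&\lambda_k&=1&&\text{if }k>K.\end{aligned}$$
With the convention $0/0=0$, the ratio $Y_k(a,b)/m_k(a,b)$ is a sum of independent symmetric variables bounded by 1. Their total variance is at most $4kr/\delta_k$ in the first case and $k/2$ in the second. As in the proof of Bennett's inequality, each such variable $\chi$ satisfies
$$\mathbb Pe^{\lambda\chi}\le1+(\cosh\lambda-1)\mathbb P\chi^2\le\exp(e^\lambda\mathbb P\chi^2)\qquad\text{for }\lambda\ge0.$$
Thus $\mathbb P\exp(\lambda_k|Y_k|/m_k)\le2\exp(4ek)$ in both cases.

Let $U_k$ be the maximum of $|Y_k|/m_k$ over $A_k\times A_{2k}$. There are at most $4N_k^3\le4\exp(6k\lambda_k)$ pairs, so $\mathbb P\exp(\lambda_kU_k)\le\exp(20k\lambda_k)$. Since $\lambda_k\ge1$, Jensen's inequality yields
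$$\mathbb P(U_k-20k)^+\le\mathbb P\exp(U_k-20k)\le1. \tag{11}$$
The length $d(\pi_k\tau,\pi_{2k}\tau)$ is at most $4\delta_k$, and its mean is at most $4\varepsilon_k$. From (11) and the inequality $|Y_k|\le20km_k+(U_k-20k)^+m_k$ we get
$$\mathbb P|Y_k(\pi_k\tau,\pi_{2k}\tau)|\le\begin{cases}C\big(ks_k\varepsilon_k+x/k+\sqrt{rx}\,k^{1/4}\big)&\text{if }k\le K,\\ C\big(\sqrt k\,\varepsilon_k+x/k\big)&\text{if }k>K.\end{cases}$$
Now $\sum_{k\le K}ks_k\varepsilon_k\le\sqrt2\,Q(x)$ by Cauchy–Schwarz, and $\sqrt{rx}\sum_{k\le K}k^{1/4}\le Cx$. Sum over $k$ and take the infimum over $x$. $\square$

For the lower bound we find a tree inside $T$ and then build a system on its leaves. Fix $x\ge r$. A *tree* is a finite rooted tree whose leaves are points of $T$. Each internal node $v$ has a label $k_v$, which is a power of two, and a scale $z_v>0$, subject to three requirements:

- $v$ has more than $N_{k_v}$ children;
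- leaves below different children of $v$ are at least $z_v$ apart;
- each internal child of $v$ has scale at most $z_v/2$.

Given weights $w_k$, the *value* of the tree is the minimum of $\sum_vw_{k_v}z_v$ over paths from the root to a leaf. A single leaf has value zero. If $x$ is admissible, the pigeonhole principle gives $z_v\le2\delta_{k_v}$.

Trees of this kind come from Talagrand's theory of majorizing measures. The next proof adapts the interpolation and contraction argument of van Handel (2018) to mean distances.

**Lemma 1.** *Let $x$ be admissible. Suppose $0<w_k\le\sqrt k$ and $2^{1/4}\le w_{2k}/w_k\le2$ for all $k\ge k_0$, where $k_0$ is a power of two. Let $F(A)$ be the supremum of the values of trees with leaves in $A$ and labels at least $k_0$. For every $\nu$ with finite support $T_0$,*
$$\sum_{k\ge k_0}w_k\varepsilon_k(\nu)\le C\big(F(T_0)+x\big).$$

*Proof.* Write $\mathcal B(t,s)$ for closed balls in $T_0$. The set function $F$ is increasing, and $F(T_0)\le2x\,\#T_0<\infty$. Put $\eta=1/1536$ and
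$$\Phi(w,t)=\min_{s\ge0}\big\{\eta ws-F(\mathcal B(t,s))\big\}\in[-F(T_0),0].$$
The minimum is attained because $T_0$ is finite. Let $\zeta_k(t)$ be a minimizer for $w=w_k$. With the convention $w_{k_0/2}=0$,
$$\Phi(w_k,t)-\Phi(w_{k/2},t)\ge\eta(w_k-w_{k/2})\zeta_k(t).$$
Summation gives
$$\sum_{k\ge k_0}w_k\zeta_k(t)\le CF(T_0). \tag{12}$$

Suppose that $A\subset T_0$ has diameter at most $D$, where $D>0$, and that $\zeta_k\le\eta D$ on $A$. We claim that $A$ has a $6\eta D$-net of at most $N_k$ points.

Otherwise $A$ contains more than $N_k$ points $t_j$ at mutual distances exceeding $6\eta D$. Any trees in the balls $\mathcal B(t_j,\eta D)$ have scales at most $2\eta D$. They can therefore be joined under a root with label $k$ and scale $4\eta D$. The joined tree lies in every $\mathcal B(t_j,2D)$. For the $j$ minimizing $F(\mathcal B(t_j,\eta D))$, it follows that
$$F(\mathcal B(t_j,2D))\ge4\eta w_kD+F(\mathcal B(t_j,\eta D)).$$
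But the definition of $\zeta_k$ gives
$$F(\mathcal B(t_j,2D))\le2\eta w_kD+F(\mathcal B(t_j,\zeta_k(t_j))).$$
Since $\zeta_k(t_j)\le\eta D$, this is a contradiction, and the claim follows.

Now take $A_k$ from (8) and put
$$m(t)=\max\big\{2d(t,A_k),\ \zeta_k(t)/\eta,\ \delta_k/k\big\}.$$
If $m(t)>4\delta_k$, then $d(t,A_k)\le\zeta_k(t)/\eta$. For every other $t$, round $m(t)$ up to the nearest number $D(t)$ of the form $4\delta_k2^{-j}$, with $j\ge0$ an integer. There are at most $3+\log_2k\le N_k$ possible values.

Group these points according to $\pi_kt$ and $D(t)$. The claim applies to each of the at most $2N_k^2$ groups. Their nets, together with $A_k$, contain at most $2N_k^3+2N_k\le N_k^4\le N_{16k}$ points. Every $t\in T_0$ is within $12\eta m(t)+\zeta_k(t)/\eta$ of one of them. Consequently
$$\varepsilon_{16k}\le48\eta\,\varepsilon_k+C\int\zeta_k\,d\nu+C\delta_k/k.$$
Multiply by $w_{16k}\le16w_k$, sum, and use (12). The sum $\Sigma=\sum_{k\ge k_0}w_k\varepsilon_k$ has finitely many nonzero terms, and its first four terms are each at most $x$. Thus $\Sigma\le\frac12\Sigma+C(F(T_0)+x)$. $\square$

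**Lemma 2.** *Suppose $K$ is rational and a tree satisfies $z_v\le2\delta_{k_v}$ for all $v$. Its value is at most $CM$ in each of these cases:*

(a) *$w_k=\sqrt k$, and all labels exceed $K$;*

(b) *$w_k=a_k\sqrt k$, with $a_k\ge0$ and $\sum_ka_k^2\le1$.*

*Proof.* Let $\omega$ assign a number in $[-1,1]$ to each node other than the root. For a leaf $t$, define
$$\phi_\omega(t)=\frac14\sum_{v\text{ above }t}z_v\,\omega(v_t), \tag{13}$$
where $v_t$ is the child of $v$ on the path to $t$. If the paths to $s$ and $t$ separate at $v$, the geometric decrease of the scales gives $|\phi_\omega(s)-\phi_\omega(t)|\le z_v\le d(s,t)$.

(a) Take one coordinate $g_\omega=\phi_\omega/\sqrt n$ for each of the $n$ assignments of signs. All scales are at most $2r$, so $|g(t)|^2=\frac1{16}\sum_{v\text{ above }t}z_v^2\le r^2$. We have an $r$-system.

With standard normal errors, $X$ is given by (13) with independent standard normal variables in place of the signs. Walk down the tree, always moving to the child with the largest variable. The event that the walk visits $v$ is independent of the variables at the children of $v$. Their maximum has mean at least $c\sqrt{k_v}$, because there are more than $2^{k_v}$ of them. The mean of $X$ at the final leaf is therefore at least $c$ times the value of the tree.

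(b) Put $q_k=(2+K/k)^{-1}$, so that $q_k^k=1/N_k$ and $q_k\delta_k^2\le r^2$. For each label $k$ in use, define a law $P_k$ for $\omega$ with independent entries. At children of nodes labeled $k$, an entry equals $+1$ or $-1$ with probability $q_k$ each, and is otherwise zero. All other entries are zero. Then
$$P_k\,\phi_\omega(t)^2=\frac{q_k}8\sum_{v\text{ above }t,\ k_v=k}z_v^2\le\frac23q_k\delta_k^2\le r^2.$$

The numbers $kP_k\{\omega\}$ are rational, so they are integer multiples of some $\mu>0$. For each pair $(k,\omega)$, take $kP_k\{\omega\}/\mu$ coordinates equal to $a_k\sqrt{\mu/k}\,\phi_\omega$. The squared Lipschitz constants sum to at most $\sum a_k^2\le1$, and $|g(t)|^2\le r^2\sum a_k^2$. Again we have an $r$-system.

Let each error be $\mu^{-1/2}$ times a sum of a Poisson$(\mu)$ number of random signs. These errors are symmetric and have variance one. By superposition of Poisson variables and the symmetry of $P_k$, the process has the representation
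$$X=\sum_k\frac{a_k}{\sqrt k}\sum_{j=1}^{\Lambda_k}\phi_{\omega^{k,j}},$$
where $\Lambda_k$ is Poisson$(k)$, each $\omega^{k,j}$ has law $P_k$, and all these variables are independent.

Call a child $v'$ of a node labeled $k$ *good* if $\omega^{k,j}(v')=1$ for all integers $1\le j\le k$. The children are good independently, each with probability $1/N_k$. Walk down the tree as follows. Inspect all children except the last, and move to the first good one. If none is good, move to the last child.

Each search succeeds with probability at least $1-e^{-1/2}$. At the chosen child, $\omega^{k,j}$ therefore has mean at least $1-e^{-1/2}$ for $j\le k$, and mean zero for $j>k$. The walk is independent of the $\Lambda_k$, and
$$\mathbb P\min(\Lambda_k,k)=k-\tfrac12\mathbb P|\Lambda_k-k|\ge k/2.$$
A visit to $v$ is also independent of the entries at its children. Given that visit, $v$ contributes at least $c\,a_{k_v}\sqrt{k_v}\,z_v$ to the mean of $X$ at the final leaf. Sum over $v$. $\square$

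*Proof of Theorem 2(ii).* A single constant coordinate shows that $M\ge r$. Suppose $x\ge r$ is not admissible and $K$ is rational. For some $k$ there are more than $N_k$ points at mutual distances exceeding $\delta_k$. They form a tree with one internal node, of label $k$ and scale $\delta_k$. Lemma 2(b), with $a_k=1$, gives $x\le CM$.

We may assume $M<\infty$. The preceding paragraph then provides an admissible $x\le CM$ with $K$ rational. Lemmas 1 and 2(a) give $G(x)\le C(M+x)$.

To bound $Q(x)$, fix $\nu$. Choose $\alpha_k\ge0$, vanishing for $k>K$, with $\sum\alpha_k^2=1$ and $\sum\alpha_k\sqrt k\,\varepsilon_k=(\sum_{k\le K}k\varepsilon_k^2)^{1/2}$. Smooth this sequence by putting
$$a_k=\frac1{12}\sum_{l=1,2,4,\dots}\alpha_l\min(l/k,\,k/l)^{1/4}.$$
Since $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$, Young's inequality gives $\sum a_k^2\le1$. Also $a_k\ge\alpha_k/12$ and $2^{-1/4}\le a_{2k}/a_k\le2^{1/4}$. Lemmas 1 and 2(b), with $w_k=a_k\sqrt k$ and $k_0=1$, give $Q(x)\le C(M+x)$. Hence $\Gamma\le CM$. $\square$

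Ordinary covering numbers give convenient bounds for $\Gamma$.

**Corollary 1.** *Put $\psi(z)=\log N(z)/\log(2+z^2/r^2)$. For every $\delta>0$,*
$$\begin{aligned}c\,\Gamma&\le r\sqrt{N(\delta)}+\Big(\int_0^\delta z\psi(z)\,dz\Big)^{1/2}+\int_0^{r\wedge\delta}\sqrt{\psi(z)}\,dz\\&\le r\sqrt{N(\delta)}+2\int_0^\delta\sqrt{\psi(z)}\,dz.\end{aligned}\tag{14}$$
*Suppose $N(z)\le(A/z)^p$ for $0<z\le A$, where $A\ge r$ and $p\ge1$. Then*
$$c\,\Gamma\le r\sqrt{N(\delta)}+\delta\sqrt{\frac{p\log(eA/\delta)}{\log(e\delta/r)}}\qquad\text{for }r\le\delta\le A, \tag{15}$$
*and in particular*
$$c\,\Gamma\le A^{p/(p+2)}\,r^{2/(p+2)}\sqrt{1+\frac p{\log(eA/r)}}. \tag{16}$$

*Proof.* Assume that the first bound in (14) is finite, and write $I^2=\int_0^\delta z\psi(z)\,dz$. The function $\psi$ is nonincreasing. Let $z_k=\sup\{z\le\delta:\psi(z)>k\}$, with $\sup\emptyset=0$. By (9), $\sum kz_k^2\le4I^2$.

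Take $x=2I+r\sqrt{N(\delta)}$, so that $z_k<\delta_k$. For $z_k<z\le\delta_k$ we have $N(z)\le N_k$. This follows from $\psi(z)\le k$ if $z\le\delta$, and from $N(\delta)\le K$ otherwise. Thus $x$ is admissible and $\varepsilon_k\le z_k$, whence $Q(x)\le2I$. For $k>K$ we have $z_k<r$, so
$$G(x)\le\int_0^{r\wedge\delta}\sum_k\sqrt k\,\mathbf 1\{k<\psi(z)\}\,dz\le C\int_0^{r\wedge\delta}\sqrt{\psi(z)}\,dz.$$
The second line of (14) follows from $z\sqrt{\psi(z)}\le\int_0^z\sqrt\psi$.

For (15), use
$$\psi(s\delta)\le\big(1+3\log(1/s)\big)^2\,\frac{p\log(eA/\delta)}{\log(e\delta/r)}\qquad\text{for }0<s\le1.$$
For (16), take $\delta=A^{p/(p+2)}r^{2/(p+2)}$. Then $r\sqrt{N(\delta)}\le\delta$, $\ p\log(A/\delta)=2\log(\delta/r)$, and $\log(e\delta/r)\ge\frac13\log(eA/r)$. $\square$

By comparison of volumes, a set of diameter at most $D$ in a $p$-dimensional normed space satisfies the covering assumption with any $A\ge\max(3D,r)$.

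> **Remark.** Summation in squares can change the order of magnitude. Let $T=\prod_{j\le m}\{1,\dots,2^{4^j}\}$, with distance $2^{-j}$ between points that first differ at place $j$, and take $r=2^{-m}$. The usual entropy integral has order $m$, while $V$ stays bounded. Because $\log_2N(z)\le\frac43\max(z,r)^{-2}$, the first line of (14) gives $\Gamma=O(\sqrt{\log m})$.
>
> This order is exact. The value $x=2$ is admissible. For uniform $\nu$ we have $\varepsilon_k\ge2^{-j-1}$ whenever $j\le m$ and $2N_k\le2^{4^j}$. Hence $k\varepsilon_k^2\ge c/\log(2+K/k)$ for $k\le cK$, and $Q(2)^2\ge c\log m$ for large $m$. The proof of Theorem 2 showed that $Q(2)\le C(M+2)\le C(\Gamma+2)$.

The quantity $V$ has a simpler interpretation, as the largest possible envelope norm.

**Lemma 3.** *We have $V\le3\Gamma$. Every $r$-system has envelope norm at most $2V$. If $V<\infty$, some $r$-system on a finite set has envelope norm $V/2$.*

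*Proof.* For admissible $x$, take $\delta=x$ in (6) to get $V\le x+\sqrt{2r^2+x^2}\le3x$.

Given a system and a cover by $N(\delta)$ balls, choose a point $t_j\in T_0$ in each ball that meets $T_0$. Then $\sup|g_i|\le(\sum_jg_i(t_j)^2)^{1/2}+2L_i\delta$. The envelope norm is therefore at most $r\sqrt{N(\delta)}+2\delta$.

For $\delta=V/2$, definition (6) forces $N(\delta)\ge m:=\lceil\delta^2/r^2\rceil$. Let $T_0$ consist of $m$ points $t_i$ at mutual distances exceeding $\delta$, and put $g_i(t)=\delta m^{-1/2}\mathbf 1\{t=t_i\}$. $\square$

## 3. LIMIT THEOREMS

Return to the model (1), with a general $\sigma>0$.

**Theorem 3.** *Let $(S,d)$ be any nonempty pseudometric space. Put*
$$d_*=\min(Ld,B),\qquad \Gamma=\Gamma(S,d_*,R),\qquad V=V(S,d_*,R).$$
*There are universal constants $c,C,C_1>0$ for which the following hold, with $\eta=C_1\sigma\Gamma/R^2$.*

(i) *Every model satisfying (2) has $\beta\le12V/R^2$. If $\eta<1$, then*
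$$4\sigma^2\beta^2e^{-12\sigma^2\beta^2}\le\Pi(f)\le\frac{4\sigma^2\beta^2}{(1-\eta)^2}.$$

(ii) *If $B\ge2R$ and $\eta\le1/2$, then*
$$c\,\sigma^2V^2/R^4\le\Pi^*\le C\sigma^2V^2/R^4.$$

(iii) *If $B\ge2R$ and $\eta\ge C$, then $\Pi^*\ge c$. This remains true if the errors must be symmetric and identically distributed.*

*Proof.* The Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1) bounds the variance of a function of independent variables by half the sum of its expected squared changes when one variable is resampled. For every bounded $H\subset\mathbb R^n$ it gives
$$\operatorname{var}\Big(\sup_{h\in H}u'h\Big)\le\sigma^2\sum_i\sup_{h\in H}h_i^2. \tag{17}$$

(i) Under (2), $g_i$ is Lipschitz for $d_*$ with constant $\max(L_i/L,2b_i/B)$. The squares of these constants sum to at most 5. Thus $g/(3\cdot2^j)$ is an $R$-system on each nonempty shell $\{\theta\in S:2^jR\le\kappa(\theta)<2^{j+1}R\}$, for $j\ge0$.

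Apply Theorem 2(i) and Lemma 3 on each shell, divide by $4^jR^2$, and sum over $j$. The result is $\beta\le12V/R^2$ and, for a suitable $C_1$, $\ \mathbb PW\le\eta/2$. Chebyshev's inequality and (17) give the upper bound.

For the lower bound, write $\beta_i=\sup_S|h_i|$. Discard coordinates with $\beta_i=0$, and change signs so that $\sup_Sh_i=\beta_i$. Put $t=\sigma\beta$ and $a=\frac12+2t^2$. Let
$$u_i=\begin{cases}a/\beta_i&\text{with probability }\sigma^2\beta_i^2/(a^2+\sigma^2\beta_i^2),\\-\sigma^2\beta_i/a&\text{otherwise.}\end{cases}$$
These errors have mean zero and variance $\sigma^2$. If exactly one is positive, then $W\ge a-t^2/a>1/2$. That event has probability
$$\frac{t^2}{a^2}\prod_i\Big(1+\frac{\sigma^2\beta_i^2}{a^2}\Big)^{-1}\ge\frac{4t^2e^{-4t^2}}{(1+4t^2)^2}\ge4t^2e^{-12t^2}.$$
This argument does not involve $\eta$. Since smaller variances are permitted, it also shows that every model satisfies
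$$\Pi(f)\ge c\min(1,\sigma^2\beta^2). \tag{18}$$

(ii) We first turn systems into models. Let $\tilde g$ be an $R$-system for $d_*$ on a finite set $T_0\subset S$, with Lipschitz constants $\tilde L_i$. Extend it to $S$ by McShane's formula,
$$\tilde g_i(\theta)=\min_{t\in T_0}\big(\tilde g_i(t)+\tilde L_i\,d_*(\theta,t)\big).$$
The Lipschitz constants are preserved, and the envelope norm is at most $R+B\le3B/2$.

On $S$, put $f_i=\tilde g_i/2$ and add one coordinate $f_0\equiv R$. Adjoin a point $\theta_0$ with $f(\theta_0)=0$. This model satisfies (2), because $R^2+9B^2/16\le B^2$. On $T_0$ it has $\kappa^2\le5R^2/4$.

The system from Lemma 3 now yields a model with
$$\beta\ge V/(5R^2). \tag{19}$$
When $\eta\le1/2$, the quantity $\sigma\beta\le36\sigma\Gamma/R^2$ is universally bounded. Both assertions of (ii) follow from (i).

(iii) We have $V\le3\Gamma$ and $V\le B+R<\infty$. If $\eta$ is large enough, possibly infinite, Theorem 2(ii) therefore supplies a finite system $\tilde g$ and identically distributed symmetric errors of variance $\sigma^2$ for which $Y=\max_{T_0}|u'\tilde g|$ satisfies
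$$\mathbb PY\ge\max(3R^2,c\sigma V).$$
By (17) and Lemma 3, $\operatorname{var}Y\le4\sigma^2V^2$. The Paley–Zygmund inequality gives $\mathbb P\{Y\ge3R^2/2\}\ge c$.

Form the model as in (ii), giving $u_0$ the same law as the other errors. By symmetry, with probability at least $c/4$ we have both $u_0\ge0$ and $u'\tilde g(t)\ge3R^2/2$ for some $t\in T_0$. On that event $W\ge(3R^2/4)/(5R^2/4)>1/2$. $\square$

> **Remark.** Along any sequence of problems with $B\ge2R$, we have $\Pi^*\to0$ for every fixed $\sigma$ if and only if $\Gamma=o(R^2)$.

Part (i) also gives
$$\mathbb P\{\widehat\theta_n\in S\}\le\Pi(f)\le C\sigma^2\Gamma^2/R^4, \tag{20}$$
the case $\eta>1/2$ being trivial. Apply (14) to $d_*$ with $\delta=B$, using $R\le B$ and $N(z,S,d_*)\le N(z/L,S,d)$. It shows that $\Gamma\le CJ$, so (20) contains Theorem 1.

For the local theory, take $p$ and $\sigma$ fixed. We assume that the parameter has been centered and rescaled, so that $\theta_0=0$ and the linear part of the model is an isometry.

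**Theorem 4.** *Suppose $\mathbb P\{\widehat\theta_n\in\mathcal N_n\}\to1$, where the sets $\mathcal N_n\subset\Theta_n\subset\mathbb R^p$ eventually contain each bounded set. Let $H_n$ be $n\times p$ matrices with orthonormal columns. Suppose that, for positive constants $c_0,C_0$ and some $0\le a<2+4/p$:*

(i) *$\sup_{|\theta|\le\rho}|g(\theta)-H_n\theta|\to0$ for each fixed $\rho$;*

(ii) *$\kappa(\theta)\ge c_0|\theta|$ on $\mathcal N_n$;*

(iii) *for all $n$ and $\rho\ge1$, the Lipschitz constants of the $f_i$ on $\mathcal N_n\cap\{|\theta|\le\rho\}$ satisfy $\sum_iL_i^2\le C_0\rho^a$.*

*Then $\widehat\theta_n=H_n'u+o_p(1)$ and $\kappa(\widehat\theta_n)=O_p(1)$. The assertion is false for $a=2+4/p$.*

*Proof.* Apply (20) and (16) to $S=\mathcal N_n\cap\{\rho/2<|\theta|\le\rho\}$, with $R=c_0\rho/2$, with $A=O(\rho^{1+a/2})$, and with any valid $B$. Uniformly in $n$,
$$\mathbb P\{\widehat\theta_n\in S\}=O\big(\rho^{-2+ap/(p+2)}\big).$$
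The exponent is negative. Summing over dyadic values of $\rho$ shows that $\widehat\theta_n=O_p(1)$. By (i), $\kappa(\widehat\theta_n)=O_p(1)$.

On a fixed ball, the remainder $g(\theta)-H_n\theta$ has norm at most some $r_n\to0$. The squared Lipschitz constants of its coordinates have a bounded sum, by (iii) and because $\operatorname{trace}(H_n'H_n)=p$. Theorem 2(i) and (16) give
$$\mathbb P\sup_{|\theta|\le\rho}\big|u'(g(\theta)-H_n\theta)\big|=O\big(r_n^{2/(p+2)}\big).$$
Put $\bar\theta_n=H_n'u$, for which $\mathbb P|\bar\theta_n|^2\le p\sigma^2$. Uniformly on bounded sets,
$$|y-f(\theta)|^2-|u|^2=|\theta-\bar\theta_n|^2-|\bar\theta_n|^2+o_p(1).$$
Comparison of the values at $\widehat\theta_n$ and $\bar\theta_n$ yields $|\widehat\theta_n-\bar\theta_n|^2=o_p(1)$. The counterexample is in Section 4.2. $\square$

If the errors share one fixed law of variance $\sigma^2$, and the largest row norm of $H_n$ tends to zero, Lindeberg's theorem gives the limit $N(0,\sigma^2I_p)$.

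> **Remark.** Theorem 4 of Pollard and Radchenko (2006) falls under the case $a=0$. They assume consistency at an interior point. Their gradients $D_i$ have $d$-Lipschitz constants with squared sum $O(\gamma_n^2)$, where $d(\theta,\theta_0)\to0$ as $\theta\to\theta_0$. All eigenvalues of $\Sigma_n=\sum_iD_i(\theta_0)D_i(\theta_0)'$ have order $\gamma_n^2\to\infty$.
>
> Take $\Sigma_n^{1/2}(\theta-\theta_0)$ as the new parameter, and let $\mathcal N_n$ be the image of a small fixed ball. The linearization error is at most $O(\gamma_n)|\theta-\theta_0|\sup_td(t,\theta_0)$, with $t$ on the segment from $\theta_0$ to $\theta$. This gives (i) and (ii), and the gradient bounds give (iii). Their entropy assumption on $d$ is not needed. For identically distributed observations, the case $a=0$ parallels van der Vaart (1998, Theorem 5.23).

## 4. ANALYSIS OF WU'S GROWTH CONDITION

Wu's theorem requires $L^2$ to grow more slowly than $R^4$, and so does Theorem 1 when applied to a fixed $S$ with $B=L$. We now determine how much growth is really allowed. In this section $\sigma$ and $S$ are fixed, and constants may depend on them.

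### 4.1. Consistency

**Corollary 2.** *Let $S$ be a bounded subset of $\mathbb R^p$, with Euclidean $d$. Consider a sequence of models satisfying (2), with $R=\inf_S\kappa\to\infty$.*

(i) *If $L^2=o(R^{4+4/p})$, then $\Pi(f)\to0$. If $S$ has an interior point, no weaker condition on the constants $L$ and $R$ in (2) suffices, even when $B=L$.*

(ii) *Suppose only that $L^2=O(R^\alpha)$ for some finite $\alpha$. Then $\Pi(f)\to0$ if and only if $\beta\to0$. In that case*
$$\Pi(f)=(4+o(1))\,\sigma^2\beta^2.$$

*Proof.* (i) Sufficiency follows from (20) and (16).

Conversely, suppose $L^2\ge cR^{4+4/p}$ along a subsequence, and take $B=L$. Eventually $B\ge2R$. A volume bound gives $N(z,S,d_*)\ge c(L/z)^p$ for $z<L$. Hence
$$V\ge cL^{p/(p+2)}R^{2/(p+2)}\ge cR^2.$$
By (19) and (18), there are models satisfying (2) whose failure probabilities stay away from zero.

(ii) Necessity follows from (18), so suppose $\beta\to0$. We apply Theorem 2 directly to $h$. If $\kappa(t)\le\kappa(s)$, then
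$$h_i(s)-h_i(t)=\frac{g_i(s)-g_i(t)}{\kappa(s)^2}-h_i(t)\Big(1-\frac{\kappa(t)^2}{\kappa(s)^2}\Big).$$
Thus $h_i$ has Lipschitz constant at most $L_i/R^2+2\beta_iL/R$. Because $\beta\ge\sup_S|h|=1/R$, these constants have Euclidean norm at most $3\beta L/R$.

As in the proof of Theorem 3(i), the map $h/3$ is a $(1/R)$-system for the pseudometric $\beta\min(3Ld/R,1)$. Use (15) with $\delta=\beta$, for which $N(\delta)=1$ and $\log(eA/\delta)=O(\log R)$. Since $\log R\le\log(e\beta R)+\log(1/\beta)$,
$$\mathbb P|W|=O\Big(\beta\sqrt{1+\frac{\log R}{\log(e\beta R)}}\Big)=O\Big(\beta\sqrt{2+\log(1/\beta)}\Big)\to0.$$
Chebyshev's inequality and (17) give $\Pi(f)\le(4+o(1))\sigma^2\beta^2$. The two-point errors in the proof of Theorem 3(i) give the reverse inequality. $\square$

The theory also gives exact conditions in infinite dimensions. Suppose $\log N(z,S,d)\asymp z^{-a}$ as $z\to0$, with $0<a<2$. Take $B=L$, put $r=R/L$ and $\ell=\log(1/r)$, and let $r\to0$. After division by $L$, we may work with $\min(d,1)$ and $r$.

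For $\delta=C\ell^{-1/a}$ we have $N(\delta)\le1/r$, and $\psi(z)\le Cz^{-a}/\ell$ for $z\ge\sqrt r$. The range $z<\sqrt r$ contributes only a positive power of $r$ to (14), so that bound is $O(\ell^{-1/a})$. On the other hand, $r\sqrt{N(z)}\ge1$ for $z\le c\ell^{-1/a}$. In the original units,
$$\Gamma\asymp V\asymp L\big(\log(L/R)\big)^{-1/a}.$$
As $R\to\infty$, the exact growth condition on such a space is therefore $L^2=o\big(R^4(\log R)^{2/a}\big)$.

> **Remark.** Jacob (2010, Proposition 3.1) states a consistency result with no restriction on the growth of the Lipschitz constants. Some restriction is unavoidable, even for a single sequence with random signs as errors. On $[-1,1]$ take $\theta_0=0$, with $f_i(\theta)=\theta$ when $i$ is a perfect square and $f_i(\theta)=\theta\cos(2\pi6^i\theta)$ otherwise. Then $\kappa\to\infty$ uniformly away from zero. Nested intervals produce a random $\theta\in[1/4,1/2]$ with $u_i\cos(2\pi6^i\theta)\ge1/2$ for all $i\ge2$. At that point $|y-f(\theta)|^2-|u|^2\le-15n/64+O(\sqrt n)$. On $[-1/10,1/10]$ the same quantity is at least $-n/5$, so the LSE is inconsistent.

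### 4.2. Central limit theorem

It remains to show that Theorem 4 fails for $a=2+4/p$. Let $\Theta_n=\mathcal N_n=\mathbb R^p$ and $m=n-p$. Choose points $t_1,\dots,t_m$ with $2\sqrt m\le|t_j|\le3\sqrt m$ and mutual distances at least $s=c_pm^{1/2-1/p}$, where $0<c_p\le1$ depends only on $p$. Define
$$f_i(\theta)=\theta_i\quad(i\le p),\qquad f_{p+j}(\theta)=\sqrt m\,\big(1-|\theta-t_j|/s\big)^+\quad(j\le m).$$
The model is linear on $\{|\theta|\le\sqrt m\}$, and $\kappa(\theta)\ge|\theta|$ everywhere. Assumptions (i) and (ii) hold. The sum of the squared Lipschitz constants is $p$ on that ball and $p+c_p^{-2}m^{1+2/p}$ on all of $\mathbb R^p$. Assumption (iii) therefore holds with $a=2+4/p$.

Let each error equal $6\sqrt m$ or $-6\sqrt m$ with probability $1/(72m)$ each, and zero otherwise. The variances equal one. With probability tending to $e^{-1/36}/72$, the only nonzero error is $u_{p+j}=6\sqrt m$ for some $j$. On that event,
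$$|y-f(t_j)|^2\le9m+25m<36m\le\inf_{|\theta|\le\sqrt m}|y-f(\theta)|^2.$$
Thus $|\widehat\theta_n|>\sqrt m$ with probability bounded away from zero, and both conclusions of Theorem 4 fail.

## REFERENCES

Basu, S. and A. K. Kuchibhotla (2025). Maximal inequalities for independent random vectors. arXiv:2504.17885.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Han, Q. and J. A. Wellner (2018). Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542.

Han, Q. and J. A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics 47*, 2286–2319.

Jacob, C. (2010). Conditional least squares estimation in nonstationary nonlinear stochastic regression models. *Annals of Statistics 38*, 566–597.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics 40*, 633–643.

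Kuchibhotla, A. K. and R. K. Patra (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Annals of Statistics 50*, 277–302.

Lai, T. L. (1994). Asymptotic properties of nonlinear least squares estimates in stochastic regression models. *Annals of Statistics 22*, 1917–1930.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability 15*, 897–919.

Pollard, D. and P. Radchenko (2006). Nonlinear least-squares estimation. *Journal of Multivariate Analysis 97*, 548–562. Theorem numbers refer to the version of December 2003.

Skouras, K. (2000). Strong consistency in nonlinear stochastic regression models. *Annals of Statistics 28*, 871–879.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes* (2nd ed.). Springer.

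Van de Geer, S. (1990). Estimating a regression function. *Annals of Statistics 18*, 907–924.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and J. A. Wellner (2011). A local maximal inequality under uniform entropy. *Electronic Journal of Statistics 5*, 192–203.

van Handel, R. (2018). Chaining, interpolation and convexity II: the contraction principle. *Annals of Probability 46*, 1764–1805.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Annals of Statistics 9*, 501–513.
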